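# Semi-Supervised Learning with the Graph Laplacian: The Critical Bandwidth for Collapse

Claude

*Autonomous unpublished manuscript*

## Abstract

With finitely many labels in $\mathbb R^d$, $d\ge2$, Laplacian regularization is known to collapse to a constant as the sample size $n$ grows, provided the bandwidth $\sigma$ lies above the connectivity scale $(\log n/n)^{1/d}$. We find the exact range of this phenomenon for Gaussian weights. Collapse occurs for every density and labeled set if and only if $\sigma\gg n^{-1/d}(\log n)^{-1/2}$ when $d\ge3$, and $\sigma\gg n^{-1/2}(\log\log n)^{-1/2}$ when $d=2$. At and below this scale the unmodified method can have an informative limit. An explicit percolation rule decides which labels survive, and the survivors spread to entire clusters of the density.

## 1 Introduction and Setup

This paper determines the bandwidths for which the Laplacian regularization method [16] for semi-supervised learning (SSL) degenerates, when the labeled set is fixed and the unlabeled sample grows. Nadler, Srebro and Zhou [11, Theorem 2] showed that for $d\ge2$ the limiting penalty $\int\|\nabla y\|^2p^2$ can be made arbitrarily small by spiked interpolants, and concluded that the predictor becomes constant. Slepčev and Thorpe [15, Theorem 2.1] proved this for the finite-sample minimizer, and Calder, Slepčev and Thorpe [6] extended it to low labeling rates. Both proofs need $n\sigma^d\gg\log n$.

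With Gaussian weights, however, the predictor is well defined for every $\sigma>0$. A footnote in [11] sets aside $\sigma\ll n^{-1/d}$ because the weights vanish there, and expects no new meaningful limit around $n^{-1/d}$. Since only ratios of weights matter, small bandwidths cannot be set aside. We show that the behavior changes at

$$\sigma_n^*=\begin{cases}n^{-1/2}(\log\log n)^{-1/2},&d=2,\\ n^{-1/d}(\log n)^{-1/2},&d\ge3.\end{cases}\tag{1}$$

Above this scale the predictor collapses, simultaneously for all bandwidths (Theorem 1). At and below it, the outcome depends on the valleys of the density (Theorem 2). For two labels we obtain the critical constant and the limiting probability of escaping collapse (Corollary 2).

Our setup is as follows. The set $\Omega\subset\mathbb R^d$, $d\ge2$, is the closure of a bounded connected open set with Lipschitz boundary, and $p$ is a continuous, strictly positive density on $\Omega$. The labeled points $x_1,\dots,x_l$ are fixed, distinct and interior; if they are random, condition on them. After an affine change their labels $y_i$ lie in $[0,1]$. The $u=n-l$ unlabeled points are i.i.d. from $p$, and $u\to\infty$.

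Limits of random quantities are in probability, and "w.h.p." means with probability tending to one. A predictor $v$ *collapses* if

$$\operatorname{dev}(v)=\min_c\frac1n\sum_j|v(x_j)-c|\to0 .$$

We say $v\to c$ *in mean on* $A$ if $\frac1n\sum_{x_j\in A}|v(x_j)-c|\to0$. Constants $C,c>0$ never depend on $n$ or $\sigma$.

## 2 SSL with Gaussian Weights

We rescale so that typical spacings are of order one. Put $L=u^{1/d}$, $X_j=Lx_j$ and $\beta=1/(2\sigma^2L^2)$, and identify $v(X_j)$ with $v(x_j)$. The weights $e^{-\|x-x'\|^2/2\sigma^2}$ become $W(X,X')=e^{-\beta\|X-X'\|^2}$, and the method is

$$\hat y=\arg\min\{I(v):v(X_i)=y_i,\ i\le l\},\qquad I(v)=\sum_{\{X,X'\}}W(X,X')\,(v(X)-v(X'))^2 .\tag{2}$$

We write $I(v;Q)$ for the sum over pairs in $Q$, and $J(v)=L^{2-d}I(v)$. Let $v_i$ solve (2) with value $1$ at $X_i$ and $0$ at the other labeled points. Then $v_i\ge0$, $\sum_iv_i=1$ and $\hat y=\sum_iy_iv_i$.

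Set $\Lambda=\log L$ if $d=2$ and $\Lambda=L^{d-2}$ if $d\ge3$. The governing parameter is

$$\kappa_n=\frac{\log\Lambda}{\beta}\sim c_d\Big(\frac{\sigma}{\sigma_n^*}\Big)^2,\qquad c_2=2,\quad c_d=\frac{2(d-2)}d\ \ (d\ge3).\tag{3}$$

Throughout, $Q(z,t)=z+[-t,t]^d$, and $D$ is the power of two in $[\log^2n,2\log^2n)$. W.h.p. each unit lattice cube holds at most $D$ sample points. The notation $U\Subset A$ means that $U$ is nonempty, open and connected, with closure in the interior of $A$.

**Facts from Continuum Percolation**

The *$r$-graph* on a point set joins points at distance at most $r$. Let $\Pi$ be a Poisson process of intensity $\lambda$ on $\mathbb R^d$. Let $\theta(\lambda r^d)$ be the probability that a point added at the origin lies in an infinite $r$-component, and let $\lambda_c\in(0,\infty)$ be the critical value. We use the following standard results [13, Chapters 9–10].

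* **(P1)** If $\lambda r^d<\lambda_c$, the diameter of the component of the added point has an exponential tail.
* **(P2)** If $\lambda r^d>\lambda_c$, there is almost surely a unique infinite component $\mathcal B$. Call $Q(z,t)$ *good* if the $r$-graph on $\Pi\cap Q(z,t)$ has exactly one component of sup-norm diameter at least $t/5$, and this diameter is at least $t$. Then $Q(z,t)$ is good with probability at least $1-Ce^{-ct}$ ([14]; [13, Proposition 10.13]).
* **(P3)** The function $\theta$ is continuous away from $\lambda_c$.

In (P2), along a nested sequence of good cubes with doubling sides, each large component lies in the next, so all lie in $\mathcal B$. This has two consequences.

* **(P4)** Let $T(z)$ be the least power of two $t\ge2r+2$ for which $Q(z,t),Q(z,2t),Q(z,4t),\dots$ are all good. It has an exponential tail. For dyadic $t\ge T(z)$, the set $\mathcal B$ meets $Q(z,t)$. Any point of $\Pi\cap Q(z,t)$ from which an $r$-path reaches sup-distance $t/2$ lies in the large component of $Q(z,2t)$. Hence all such points belong to $\mathcal B$ and are joined inside $Q(z,2t)$.
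* **(P5)** With probability at least some $\theta_+>0$, the origin starts an unbounded $r$-path through $\Pi\cap[0,\infty)^d$. Indeed, for large $j_0$ the cubes $[0,2^j]^d$, $j\ge j_0$, are all good with probability at least $1/2$. In that case an infinite component of the orthant meets $[0,2^{j_0}]^d$. Apply the Harris–FKG inequality to this last event and the event that every cell of a fine grid on $[0,2^{j_0}]^d$ is occupied.

Near $Lx$ the sample has intensity $p(x)$. Its squared percolation radius there is

$$h(x)=\big(\lambda_c/p(x)\big)^{2/d}.\tag{4}$$

A *cluster at level $s$* is a connected component of $\{x\in\Omega:h(x)<s\}$, which is a superlevel set of $p$. Since $\Omega$ is Lipschitz, each cluster $A$ is exhausted, up to a null set, by sets $U\Subset A$.

**Lower Bound on the Regularization Term**

For $f$ on $\mathbb Z^d$, let $|\nabla f(k)|$ be the largest absolute difference between $f(k)$ and a neighboring value. Fix $U\Subset U'$. Let $\mathbb U_N$ be the set of lattice points within sup-distance one of $NU$, and let $\bar f$ be the mean of $f$ on it. For $N\ge N_0(U,U')$ and $k_0\in\mathbb U_N$,

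$$|f(k_0)-\bar f|\le C\sum_{k\in NU'}(1+\|k-k_0\|)^{1-d}\,|\nabla f(k)|.\tag{5}$$

When the mean and the sum are both over one lattice cube, this is the usual potential estimate, obtained by averaging over nearly straight paths from $k_0$. Chaining finitely many overlapping cubes gives (5). Summing over $k_0$,

$$m_N(f):=N^{-d}\sum_{k\in\mathbb U_N}|f(k)-\bar f|\le CN^{1-d}\sum_{k\in NU'}|\nabla f(k)|.\tag{6}$$

If $N=L/t$ with $t\ge1$, and $n_k$ counts the sample points in $t(k+[0,1)^d)$, then for $0\le f\le1$ Cauchy–Schwarz gives

$$\frac1n\sum_{X\in LU}|f(\lfloor X/t\rfloor)-\bar f|\le\big(\zeta_t\,m_N(f)\big)^{1/2},\qquad \zeta_t=\frac{N^d}{n^2}\sum_kn_k^2,\quad \mathbb E\zeta_t\le C.\tag{7}$$

We pass from the graph to the lattice by coarsening along a percolation component, in the manner of [3]. Let $U\Subset U'\Subset U''\Subset\{h<s\}$ and $r=\sqrt s$. Choose $\lambda$ with $\lambda_cr^{-d}<\lambda<\inf_{U''}p$, and color each unlabeled $x\in U''$ red with probability $\lambda/p(x)$, independently.

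Put $q=\lambda|U''|<1$. Relative to a Poisson process of intensity $\lambda$ on $LU''$, the law of the red points has density

$$\frac{\Pr[\mathrm{Poi}((1-q)u)=u-\#\text{red}]}{\Pr[\mathrm{Poi}(u)=u]}\le C.$$

So Poisson tail and moment bounds apply to them. Extend them by an independent Poisson process outside $LU''$, and call the infinite $r$-component $\mathcal B$ the *backbone* for $(U,s)$. W.h.p. $T(k)\le D$ for all lattice points $k\in LU''$, so the paths supplied by (P4) below use only sample points. Let $\pi(k)$ be the point of $\mathcal B$ nearest to $k$ in sup-norm.

**Lemma 1.** *There are random $\xi_k>0$, $k\in LU'$, with $\mathbb E\xi_k\le C$ and w.h.p. $\max_k\xi_k\le D^C$, such that w.h.p., for all $\beta$ and $v$, the function $f=v\circ\pi$ satisfies*

$$\sum_{k\in LU'}\xi_k^{-1}|\nabla f(k)|^2\le Ce^{\beta s}I(v).\tag{8}$$

*Consequently, for deterministic $k_0\in\mathbb U_L$ and uniformly in $\beta$ and $v$,*

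$$L^{1-d}\sum_{k\in LU'}|\nabla f(k)|\le O_P(1)\big(e^{\beta s}J(v)\big)^{1/2},\qquad |f(k_0)-\bar f|\le O_P(1)\big(\Lambda e^{\beta s}J(v)\big)^{1/2}.\tag{9}$$

*Proof.* If $k'$ is a neighbor of $k$, then $\pi(k),\pi(k')\in Q(k,2T(k))$. By (P4) they are joined by an $r$-path in $Q_k=Q(k,4T(k))$, whose edges have weight at least $e^{-\beta s}$. If $\nu_k$ counts the points of the extended red process in $Q_k$, then

$$|\nabla f(k)|^2\le\nu_ke^{\beta s}I(v;Q_k).$$

Take $\xi_k=\nu_k(1+4T(k))^{d+1}$. The bounds on $\xi_k$ follow from the tail of $T$. When we divide by $\xi_k$ and sum, a pair $\{X,X'\}$ is counted with total coefficient at most $\sum_k(1+\|X-k\|_\infty)^{-d-1}\le C$. This proves (8).

For deterministic $g_k\ge0$, Cauchy–Schwarz and Markov's inequality now give

$$\sum_kg_k|\nabla f(k)|\le O_P(1)\Big(\sum_kg_k^2\Big)^{1/2}\big(e^{\beta s}I(v)\big)^{1/2}.$$

For the first bound in (9) take $g_k=L^{1-d}$. For the second take the kernel in (5), whose squares sum to $O(\log L)$ if $d=2$ and to $O(1)$ otherwise. $\square$

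**Upper Bound on the Regularization Term**

Test functions that are constant on subcritical components avoid all heavy edges. This idea comes from critical path analysis of resistor networks [2, 9].

**Lemma 2.** *Fix $0<r^2<s$ and $\beta_0>0$. Let $\phi:\mathbb R^d\to[0,1]$ be a deterministic Lipschitz function, possibly depending on $n$. Suppose it is constant on the ball of radius $2D$ about each labeled point and about each point of $L\{h\le s\}$. Let $\phi^*(z)$ be its Lipschitz constant on the ball of radius $D$ about $z$. Then some $\tilde\phi$ that agrees with $\phi$ at the labeled points satisfies, uniformly in $\beta\ge\beta_0$,*

$$I(\tilde\phi)\le O_P(1)\,e^{-\beta r^2}\Big(\int_{L\Omega}(\phi^*)^2+\frac1n\Big).$$

*Proof.* Choose $\lambda^+\in(\lambda_cs^{-d/2},\lambda_cr^{-d})$. By Poissonizing with a slightly larger sample size, we may assume that w.h.p. the unlabeled points in $L\{h>s\}$ belong to a Poisson process $\Pi^+$ of intensity $\lambda^+$. For such a point $X$, let $\tilde\phi(X)$ be the maximum of $\phi$ on its $r$-component in $\Pi^+$, and let $\Delta(X)$ be the diameter of that component. At all other sample points put $\tilde\phi=\phi$ and $\Delta=0$.

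By (P1), w.h.p. all $\Delta(X)\le D$. Then $|\tilde\phi-\phi|\le\phi^*\Delta$. Moreover $\tilde\phi(X)=\tilde\phi(X')$ whenever $\|X-X'\|\le r$: either both points lie in one component of $\Pi^+$, or $\phi$ is constant within $2D$ of one of them.

All other pairs have $W\le e^{-(\beta-\beta_0)r^2}e^{-\beta_0\|X-X'\|^2}$. Treating pairs farther apart than $D$ separately,

$$I(\tilde\phi)\le Ce^{-\beta r^2}\Big(n^2e^{-\beta_0D^2}+\sum_X\phi^*(X)^2\big(1+\Delta(X)^4+w(X)^2\big)\Big),$$

where $w(X)=\sum_{X'}(1+\|X-X'\|^2)e^{-\beta_0\|X-X'\|^2}$. Labeled points have $\phi^*=0$. The terms with $1+w^2$ have total mean at most $C\int_{L\Omega}(\phi^*)^2$. The terms with $\Delta^4$ are dominated by the corresponding sum over $\Pi^+\cap L\Omega$, whose mean obeys the same bound by the Mecke formula and (P1). $\square$

For $d=2$, let $\phi(z)$ be $3-4\log\|z-X_i\|/\log L$ truncated to $[0,1]$, a logarithmic spike as in [11]. It satisfies the hypothesis for any $s<h(x_i)$ and large $n$, and $\int(\phi^*)^2\le C/\log L$. Hence, uniformly in $\beta\ge\beta_0$,

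$$I(v_i)\le O_P(1)\,e^{-\beta r^2}/\log L\qquad(d=2,\ 0<r^2<h(x_i)).\tag{10}$$

## 3 Graph Laplacian Regularization Above the Critical Bandwidth

We begin with the range in which collapse is unavoidable.

**Theorem 1.** *If $\sigma_n/\sigma_n^*\to\infty$, then $\sup_{\sigma\ge\sigma_n}\operatorname{dev}(\hat y)\to0$.*

*Proof.* By (3), we must treat all $\beta\le\beta_n$, where $\beta_n=o(\log\Lambda)$. Fix $U\Subset U'\Subset\Omega$ and a small $\beta_0>0$.

*The range $\beta_0\le\beta\le\beta_n$.* Here $J(\hat y)=O_P(1/\Lambda)$ uniformly. For $d=2$ this follows from (10), and for $d\ge3$ from the competitor $\sum_iy_i\mathbf 1_{\{X_i\}}$. Thus $e^{\beta s}J(\hat y)\to0$ uniformly, for every fixed $s$.

Take $s>\max h$ and $f=\hat y\circ\pi$. By (6), (7) and (9), $\frac1n\sum_{X\in LU}|f(\lfloor X\rfloor)-\bar f|\to0$. For fixed $m$, the points with $\|X-\pi(\lfloor X\rfloor)\|\le m$ contribute at most $2e^{\beta m^2}I(\hat y)/n\to0$ to

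$$\frac1n\sum_{X\in LU}|\hat y(X)-f(\lfloor X\rfloor)|^2.$$

The fraction of remaining points does not depend on $\beta$. By the tail of $T$ and Cauchy–Schwarz, its mean tends to zero as $m\to\infty$, uniformly in $n$. So $\hat y-\bar f\to0$ in mean on $U$, uniformly over this range.

*The range $\beta<\beta_0$.* Group the values of $\beta$ by the power of two $t$ with $t\le\beta^{-1/2}<2t$. The competitor $\sum_iy_i\mathbf 1_{\{X_i\}}$ gives

$$I(\hat y)\le S_t:=\sum_{i\le l}\sum_Xe^{-\|X-X_i\|^2/4t^2},\qquad \mathbb ES_t\le Ct^d .$$

If $t>L/N_0$, all weights are at least $c$ and $S_t\le l\,n$. Hence $\operatorname{dev}(\hat y)^2\le C/n$.

Otherwise put $N=L/t$. Let $f(k)$ be the average of $\hat y$ over the $t^d$ sample points nearest to $tk$, and let $t\rho_k$ be the distance to the farthest of them. For $k\in NU'$ and $\rho\ge C$, Chernoff's bound gives $\Pr[\rho_k>\rho]\le e^{-c(t\rho)^d}$. Since $d\ge2$, we get $\mathbb Ee^{10\rho_k^2}\le C$ once $\beta_0$ is small.

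A neighbor $k'$ of $k$ has $\rho_{k'}\le\rho_k+1$, so by Jensen's inequality

$$|\nabla f(k)|^2\le2t^{-2d}e^{(2\rho_k+2)^2}\,I\big(\hat y;Q(tk,t(\rho_k+2))\big).$$

Summing as in Lemma 1, now with $\xi_k=e^{(2\rho_k+2)^2}(\rho_k+3)^{d+1}$, gives $\sum_k\xi_k^{-1}|\nabla f(k)|^2\le Ct^{-2d}S_t$. By (6) and Cauchy–Schwarz, with the supremum taken over the group,

$$\mathbb E\sup m_N(f)\le CN^{1-d}(N^dt^{-d})^{1/2}=CL^{1-d/2}/t\le C/t.$$

Jensen and Cauchy–Schwarz also give

$$\frac1n\sum_{X\in LU}|\hat y(X)-f(\lfloor X/t\rfloor)|\le\Big(\frac1n\sum_{k\in\mathbb U_N}n_ke^{(\rho_k+\sqrt d)^2}\Big)^{1/2}\Big(\frac{2S_t}{nt^d}\Big)^{1/2},$$

and the right side has mean at most $Cn^{-1/2}$. Together with (7),

$$\mathbb E\sup\frac1n\sum_{X\in LU}|\hat y(X)-\bar f|\le Ct^{-1/2}.$$

Over the dyadic $t>\beta_0^{-1/2}/2$ these bounds sum to at most $C(U,U')\beta_0^{1/4}$. Finally let $n\to\infty$, then $\beta_0\to0$, and then let $U$ exhaust $\Omega$. $\square$

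Theorem 1 covers fixed $\sigma$, the scale $\sigma\asymp n^{-1/d}$ left open in [11], and a range in which $n\sigma^d\to0$. Because it is uniform, no rule for choosing $\sigma\ge\sigma_n$ from the data avoids collapse, even one that sees the test labels.

## 4 Graph Laplacian Regularization At and Below the Critical Bandwidth

Now let $\sigma$ be deterministic with $\kappa_n\to\kappa\in[0,\infty)$, so that $\beta\to\infty$. The case $\kappa=0$ includes arbitrarily small bandwidths.

On bounded windows, the unlabeled samples seen from $X_1,\dots,X_l$ converge in total variation to independent Poisson processes $\Pi_i$ of intensities $p(x_i)$. We couple the samples to these processes so that, on each fixed window, they agree w.h.p.

A statement *on an event* $F$ determined by the $\Pi_i$ refers to $\Pr[\,\cdot\mid F]$. Such conditioning preserves w.h.p. statements and $O_P$ bounds, and convergence on countably many events implies convergence on their union. So auxiliary levels and sets, chosen from a countable family according to the $\Pi_i$, may be treated as deterministic.

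Let $R_i$ be the infimum of those $r$ for which the origin lies in an infinite $r$-component of $\Pi_i\cup\{0\}$. Then $h(x_i)\le R_i^2<\infty$ almost surely. By (P3), $\Pr[R_i<r]=\theta(p(x_i)r^d)$ whenever $r^2\ne h(x_i)$.

Define the *depth* of a label and the *barrier* between two labels by

$$a_i=\begin{cases}\max\{R_i^2,\ h(x_i)+\kappa\},&d=2,\\ R_i^2+\kappa,&d\ge3,\end{cases}\qquad H_{ij}=\inf_\gamma\max_{x\in\gamma}h(x),\tag{11}$$

where $\gamma$ ranges over paths in $\Omega$ from $x_i$ to $x_j$. Thus $a_i\ge h(x_i)+\kappa$, and $H_{ij}<s$ exactly when $x_i$ and $x_j$ share a cluster at level $s$.

Label $i$ is *lost* if $\max\{a_j,H_{ij}\}<a_i$ for some $j$. Otherwise it *survives*. A label of least depth always survives.

**Theorem 2.** *Suppose $\kappa_n\to\kappa<\infty$.*

1. *On the event that label $i$ is lost, $v_i\to0$ uniformly outside every neighborhood of $x_i$.*
2. *Let $A$ be a cluster at level $s$. On the event that some $x_i\in A$ has $a_i<s$, we have $\sum_{j\le l:\,x_j\in A}v_j\to1$ in mean on $A$. If also all surviving labels in $A$ have the value $y$, then $\hat y\to y$ in mean on $A$.*
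3. *On the event that $\max\{a_i,a_j\}>H_{ij}$ for all $i\ne j$, the predictor $\hat y$ collapses.*

The proof rests on two lemmas. Say that $v$ *has exponent* $b$ if $e^{\beta s}J(v)\to0$ for every $s<b$. Call $v$ *admissible* if $0\le v\le1$ and $v$ is $W$-harmonic at every unlabeled point.

**Lemma 3.** *The function $v_i$ has exponent $a_i$. If $A$ is a cluster at level $s$, then $\sum_{j\le l:\,x_j\in A}v_j$ has exponent $s$.*

*Proof.* Let $r<R_i$. W.h.p. the $r$-component $P$ of $X_i$ is a translate of the finite component of the origin in $\Pi_i\cup\{0\}$. It contains no other labeled point, so

$$I(v_i)\le I(\mathbf 1_P)\le e^{-(\beta-1)r^2}\sum_{X\in P}\sum_{X'}e^{-\|X-X'\|^2}=O_P(e^{-\beta r^2}).$$

Since $\Lambda=e^{\beta\kappa_n}$, this bound, together with (10) when $d=2$, proves the first claim.

For the second, take $r^2<s'<s$ and $F=\{h\le s'\}\cup\{x_1,\dots,x_l\}$. The sets $F\cap A$ and $F\setminus A$ are disjoint and compact. Choose a Lipschitz $\phi_0:\mathbb R^d\to[0,1]$ equal to $1$ near the first and to $0$ near the second. Lemma 2 at level $s'$, with $\phi=\phi_0(\cdot/L)$, gives a competitor with $J=O_P(e^{-\beta r^2})$. $\square$

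**Lemma 4.** *Let $v$ be admissible with exponent $b$. Let $A$ be a cluster at a level $s\le b$, and let $v_A$ be the sample mean of $v$ on $A$.*

* *(a) $v-v_A\to0$ in mean on $A$.*
* *(b) If $x_i\in A$ and $a_i<b$, then $v(X_i)-v_A\to0$.*
* *(c) If $x_i\in A$ and $a_i\le b$, then for every small $\delta>0$ there is a random $t\in[\delta L,2\delta L]$ such that $v-v_A\to0$ uniformly on the shell $\{t\le\|X-\lfloor X_i\rfloor\|_\infty\le t+D\}$.*

Lemma 4 is proved in Section 4.3. We also use the continuous-time random walk with jump rates $W$. Call a jump *long* if its length exceeds $D$. W.h.p., for every starting point and every $i$,

$$\Pr\big[\text{a long jump occurs by the time }X_i\text{ is hit}\ \big|\ \text{sample}\big]\le\frac1{2n}.\tag{12}$$

Indeed, the $(D/2)$-graph on the sample is connected w.h.p., so all effective resistances are at most $ne^{\beta D^2/4}$. The expected time spent at a vertex before hitting $X_i$ is at most its resistance to $X_i$. The expected number of long jumps is therefore at most $n^3e^{-3\beta D^2/4}$.

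*Proof of Theorem 2.* (1) Choose $j$ and $s$ with $\max\{a_j,H_{ij}\}<s<a_i$, and let $A$ be the cluster at level $s$ containing $x_i$ and $x_j$. Apply Lemma 4 to $v=v_i$ with $b=a_i$. Since $v_i(X_j)=0$, part (b) gives $v_A\to0$. Part (c) then gives a shell around $X_i$ on which $v_i\to0$ uniformly.

Start the walk outside $Q(X_i,3\delta L)$, and stop it on this shell or at a labeled point. It can stop at $X_i$ only after a long jump. By optional stopping and (12), $v_i\to0$ uniformly outside that cube. Since $\delta$ is arbitrarily small, the claim follows.

(2) The function $\sum_{x_j\in A}v_j$ has exponent $s$ and equals $1$ at $X_i$. Apply Lemma 4(a) and (b). The second assertion then follows from part (1) and $\sum_jv_j=1$.

(3) Let $a=\min_ia_i$ and $M=\{i:a_i=a\}$. By hypothesis, every label outside $M$ is lost. If $|M|=1$, part (1) finishes the proof.

Otherwise $H_{ij}<a$ for distinct $i,j\in M$, so these points lie in one cluster $A$ at some level below $a$. Let $v$ solve (2) with only the constraints in $M$. It is admissible, and it has exponent $a$ because $I(v)\le I(\sum_{i\in M}y_iv_i)$. Lemma 4(c) surrounds each $X_i$, $i\in M$, by a shell on which $v-v_A\to0$. As in part (1), $v-v_A\to0$ uniformly away from these points. Finally, the maximum principle gives $|\hat y-v|\le\sum_{j\notin M}v_j$, which tends to zero in mean. $\square$

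The law of $a_i$ has no atom except possibly at $h(x_i)+\kappa$. So a tie $\max\{a_i,a_j\}=H_{ij}$ has probability zero unless $\kappa$ equals

$$\kappa_{ij}=H_{ij}-\max\{h(x_i),h(x_j)\}\ge0.$$

**Corollary 1.** *Suppose the values $p(x_i)$ are distinct and $\kappa\ne\kappa_{ij}$ for all $i\ne j$. On the event that label $i$ survives, $\hat y\to y_i$ in mean on the largest cluster that contains $x_i$ and no other survivor. In particular, $\hat y$ collapses exactly on the event that all survivors have the same value.*

*Proof.* Almost surely the depths are distinct and no tie occurs. Any two survivors then satisfy $H_{ij}>\max\{a_i,a_j\}$. Apply Theorem 2(2) with $s$ the least barrier between $i$ and another survivor. If there is only one survivor, or if all survivors agree, apply Theorem 2(1). $\square$

### 4.1 Example: Two Labeled Points

**Corollary 2.** *Let $l=2$ and $y_1\ne y_2$. If $\kappa>\kappa_{12}$, then $\hat y$ collapses. If $\kappa<\kappa_{12}$, there is an event of probability*

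$$\prod_{i=1}^2\theta\big(p(x_i)H_{12}\big)\quad(d=2),\qquad\quad\prod_{i=1}^2\theta\big(p(x_i)(H_{12}-\kappa)^{d/2}\big)\quad(d\ge3)\tag{13}$$

*on which, for both $i$, $\hat y\to y_i$ in mean on the cluster of $x_i$ at level $H_{12}$. This probability is positive, and on the complementary event $\hat y$ collapses.*

*Consequently, a deterministic sequence of bandwidths gives collapse for every density and labeled set if and only if $\sigma/\sigma_n^*\to\infty$.*

*Proof.* Apply Theorem 2(2) on $\{\max(a_1,a_2)<H_{12}\}$ and Theorem 2(3) on $\{\max(a_1,a_2)>H_{12}\}$. The first event is null if $\kappa>\kappa_{12}$. If $\kappa<\kappa_{12}$, it has probability (13), and each argument of $\theta$ exceeds $\lambda_c$.

In the last assertion, sufficiency is Theorem 1. If the condition fails, then $\kappa_n\to\kappa<\infty$ along a subsequence. Choose $p$ so small on a sphere separating $x_1$ from $x_2$ that $\kappa_{12}>\kappa$. $\square$

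As an illustration, take the planar mixture of [11, Section 4.1], two unit Gaussians at distance four. Restrict it to a large rectangle and label the two centers. The ratio of the density at a center to that at the saddle is $\varrho=e^2(1+e^{-8})/2\approx3.7$. As $\kappa$ decreases through $\kappa_{12}$, the limiting probability of labeling both clusters correctly jumps from $0$ to $\theta(\varrho\lambda_c)^2$. This value tends to one as $\varrho\to\infty$.

### 4.2 The Random Walk and Its Hitting Estimate

Lemma 1 controls a function only on the backbone. Other points may be attached to it by weights far too small for an energy bound to be useful. We handle them by showing that the walk cannot avoid the backbone, however large $\beta$ is. The argument adapts to the walk the shell-by-shell exploration used for invasion percolation [7]. Put $K=4D(D+1)$.

**Lemma 5.** *Let $\mathcal B$ be the backbone for $(U,s)$, and let $r=\sqrt s$. W.h.p. the following holds for every sample point $X\in LU$ with no labeled point in $Q(X,K)$. With probability at least $1-1/n$, the walk from $X$ comes within $r$ of $\mathcal B$ before leaving $Q(X,K)$. Consequently, for every admissible $v$ and every $Z\in\mathcal B\cap Q(X,K)$,*

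$$|v(X)-v(Z)|\le\frac1n+D^C\big(e^{\beta s}I(v;Q(X,5K))\big)^{1/2}.\tag{14}$$

*Proof.* First replace the unlabeled sample by a colored Poisson process of intensity $p(\cdot/L)$, with a point added at $X$. Let $B_j=Q(X,4jD)$ for $1\le j\le D+1$. Let $Y^j$ be the walk from $X$ on the points of $B_j$, with all jumps out of $B_j$ suppressed.

We construct $Y^{j+1}$ from $Y^j$. Give each point $z$ of the layer $B_{j+1}\setminus B_j$ a clock, which rings when $\int_0^tW(Y^j_\tau,z)\,d\tau$ reaches an independent standard exponential variable. The walk $Y^{j+1}$ follows $Y^j$ until the first clock rings. It then jumps to the corresponding point $Z_j$ and continues with fresh randomness. The full walk is built from $Y^{D+1}$ in the same way.

Say that stage $j\le D$ *fails* if all of the following hold:

* $Z_j$ exists;
* $Z_j$ is within sup-distance $D$ of $B_j$;
* no $r$-path from $Z_j$ through red points of the layer reaches sup-distance $D$ from $Z_j$.

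Condition on the colored points of $B_j$ and on the entire trajectories $Y^1,\dots,Y^j$. These determine the earlier stages. The points of the layer, marked by color and clock, form a Poisson process. The mean number of clocks that have rung by time $t$ increases continuously from $0$ to the mass of the layer, which exceeds one. Choose the time at which it equals $\epsilon=\theta_+/2$. Call a point *early* if its clock has rung by then, and *late* otherwise.

The early and late points are independent Poisson processes. With probability $1-e^{-\epsilon}$ there is an early point, and then $Z_j$ is determined by the early points. Suppose that $Z_j$ is within sup-distance $D$ of $B_j$, since otherwise the stage does not fail. The layer then contains an orthant with vertex $Z_j$, cut off at sup-distance $2D$.

Add to the late points an independent copy of the early process. The result is a full Poisson process on the layer, independent of the original early points. By (P5) it contains the required red path with probability at least $\theta_+$. The copy is nonempty with probability at most $\epsilon$. So the late points alone contain such a path with probability at least $\theta_+-\epsilon=\epsilon$.

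Each stage therefore fails with conditional probability at most $1-c$, where $c=\epsilon(1-e^{-\epsilon})$. All stages fail with probability at most $(1-c)^D$.

Let $q(X)$ be the probability that all stages fail, given the colored sample. By the Mecke formula, $\mathbb E\sum_Xq(X)\le u(1-c)^D$, where the sum is over the starting points in the lemma. Conditioning on exactly $u$ points restores the i.i.d. sample and costs a factor $O(\sqrt u)$. Since $D\ge\log^2n$, w.h.p. all $q(X)\le1/(2n)$.

Suppose that some stage $j$ does not fail, and that the walk makes no long jump by the time it hits $X_1$. Then the walk leaves $B_j$ at $Z_j$, which is within sup-distance $D$ of $B_j$. So $Z_j$ is within $r$ of a red point that starts a red path to sup-distance $D-r\ge D/2$. By (P4) that point lies in $\mathcal B$. Together with (12), this proves the hitting estimate.

For (14), stop the walk on coming within $r$ of $\mathcal B$ or on leaving $Q(X,K)$, and apply optional stopping. If it stops inside $Q(X,K)$, then (P4) joins its position to $Z$ by an $r$-path in $Q(X,5K)$. This path has at most $D^C$ edges, and Cauchy–Schwarz along it gives the bound. $\square$

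### 4.3 From the Backbone to the Whole Sample

*Proof of Lemma 4.* Let $U\Subset A$ and $s'<b$, with $h<s'$ on $\overline U$. Form the backbone for $(U,s')$ and put $f=v\circ\pi$. By (6) and (9), $m_L(f)\to0$.

Average (14) over $X\in LU$, with $Z=\pi(\lfloor X\rfloor)$. At most $D^C$ points are excluded, and each pair is counted at most $D^C$ times. Hence

$$\frac1n\sum_{X\in LU}|v(X)-f(\lfloor X\rfloor)|\le o(1)+D^CL^{-1}\big(e^{\beta s'}J(v)\big)^{1/2}\to0 .$$

By (7), $v-\bar f\to0$ in mean on $U$. Every $U\Subset A$ admits such an $s'$, so exhausting $A$ proves (a). It also follows that

$$\bar f-v_A\to0\quad\text{for every such pair }(U,s').\tag{15}$$

(b) Since $h(x_i)+\kappa\le a_i<b$, we can choose $s'\in(h(x_i),b-\kappa)$. Let $U$ be a small cube about $x_i$, and put $k_0=\lfloor X_i\rfloor$. By (9) and (15), $f(k_0)-v_A\to0$.

Next choose $r$ with $r^2>\max\{s',R_i^2\}$, such that $r^2<b$ if $d=2$ and $r^2<b-\kappa$ if $d\ge3$. Then $e^{\beta r^2}I(v)\to0$. It therefore suffices to join $X_i$ to $\pi(k_0)$ by an $r$-path with $O_P(1)$ edges.

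Given $\eta>0$, choose $m$ so that $\pi(k_0)\in Q(X_i,m)$ with probability at least $1-\eta$. The origin lies in the unique infinite $r$-component of $\Pi_i\cup\{0\}$. So for a large fixed $m'$, with probability at least $1-\eta$, each point of $\Pi_i\cap Q(0,m)$ either has its whole component inside $Q(0,m')$ or is joined to the origin inside $Q(0,m')$.

By the coupling, the same alternatives hold for the sample around $X_i$. The backbone point $\pi(k_0)$ starts an $r$-path leaving $Q(X_i,m')$, so the second alternative applies to it. That cube holds $O_P(1)$ points, which proves (b).

(c) We first choose $s'\in(h(x_i),b)$ such that, for every fixed $C$,

$$D^CL^{-1}e^{\beta s'}I(v)\to0.\tag{16}$$

For $d=2$ any such $s'$ works. For $d\ge3$ we have $D^C=e^{o(\beta)}$ and $L^{-1}I=e^{\beta\kappa_n(d-3)/(d-2)}J$. So it is enough that

$$h(x_i)+\kappa\,\frac{d-3}{d-2}<b.$$

If $\kappa=0$, this holds because $x_i\in A$. If $\kappa>0$, it holds because $h(x_i)+\kappa\le a_i\le b$.

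Let $U$ be a small cube about $x_i$ containing no other labeled point, and let $Q(x_i,3\delta)\subset U$. For integers $t\in[\delta L,2\delta L]$, put $\Gamma_t=\{k\in\mathbb Z^d:\|k-\lfloor X_i\rfloor\|_\infty=t\}$, and let $\Gamma_t^+$ be its $6K$-neighborhood in sup-norm. As in the Courant–Lebesgue lemma, we select $t$ by averaging. Each of the following three quantities has average over $t$ tending to zero.

* $\min_{\Gamma_t}|f-\bar f|$. Its average is at most $Cm_L(f)$.
* $D^C\big(e^{\beta s'}I(v;\Gamma_t^+)\big)^{1/2}$. Each pair is counted for $O(K)$ values of $t$, so (16) applies.
* The oscillation of $f$ on $\Gamma_t$. For $d=2$ it is at most $\sum_{\Gamma_t}|\nabla f|$, and the first bound in (9) applies. For $d\ge3$, use the cube case of (5) in dimension $d-1$ on each face. By Cauchy–Schwarz the squared oscillation is at most $C\log L\sum_{\Gamma_t}|\nabla f|^2$, and (8) and (16) apply.

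Choose $t$ minimizing the sum of the three. By (15), $f-v_A\to0$ uniformly on $\Gamma_t$. Every sample point $X$ of the shell is within sup-distance $D+1$ of some $k\in\Gamma_t$, and satisfies $Q(X,5K)\subset\Gamma_t^+$. Applying (14) with $Z=\pi(k)$ completes the proof. $\square$

## 5 Discussion

The collapse found in [11] extends well below the connectivity scale, and for Gaussian weights it stops being universal exactly at (1). The expectation that nothing new happens around $n^{-1/d}$ is correct at that scale, and fails a slowly varying factor below it.

Escaping collapse requires a valley. Suppose all superlevel sets of $p$ are connected, as for a uniform density. Then every $\kappa_{ij}=0$, and Theorem 2(3) gives collapse for all $\kappa>0$. It also gives collapse for $\kappa=0$ whenever $\theta(\lambda_c)=0$, which holds in the plane [1]. Passing to subsequences, such a planar density collapses along every deterministic sequence of bandwidths.

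Several earlier results concern neighboring regimes. Above the connectivity scale, Poisson learning [5, 4] recovers information by changing the equation. At bounded mean degree, Armstrong and Venkatraman [3] homogenize graph harmonic functions on homogeneous Poisson clouds. On a fixed graph, raising the weights to a large power leads to spanning-forest labelings [8], and the factors $\theta$ in (13) are akin to those in the fractional consistency of single linkage [10, 12]. That bulk conductivity under strong disorder is governed by a percolation threshold is due to [2], with a rigorous treatment in [9]. Our contribution is the joint limit in $n$ and $\sigma$, with point constraints and a varying density, where the resistance of a single label competes with that of a valley.

Some questions remain. We do not decide collapse in general at the finitely many values $\kappa=\kappa_{ij}$. When survivors disagree, we identify the limit on their clusters but not on the rest of $\Omega$. We also give no rates, and the slowly varying factors in (1) suggest that the transition will be blurred at practical sample sizes.
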